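\documentclass[11pt,oneside,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\covdist}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Consistency and Asymptotic Normality\\
of Trajectory Fitting Estimators for SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\begin{tabular}{l p{340pt}}
\hline\\[-.4em]
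\textsc{Abstract:} &
We give a short proof of the theorems of Cialenco, Gong and Huang on the
trajectory fitting estimator (TFE) of the drift coefficient in a diagonalizable
parabolic SPDE with additive noise: the estimator is strongly consistent and
asymptotically normal as the number of observed Fourier modes grows. The original
argument rests on moments of degree up to eight, evaluated by computer algebra.
We replace these evaluations by one linearization and the covariance of one
martingale. The hypotheses and conclusions are unchanged, and the exact
asymptotic constants also follow by hand.\\[.5em]
\textsc{Keywords:} & trajectory fitting estimator, parabolic SPDE, drift
estimation, Ornstein--Uhlenbeck process, martingale approximation\\
\textsc{MSC2020:} & 60H15, 62F12, 62M05\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

This paper concerns the estimation of the drift coefficient of a linear parabolic
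stochastic partial differential equation (SPDE) from the first $N$ Fourier modes of
its solution, observed on a fixed interval $[0,T]$. The regime $N\to\infty$ was
studied by Huebner and Rozovskii~\cite{HR95} for the maximum likelihood estimator,
and the later literature is reviewed in~\cite{Lot09,Cia18}. Cialenco, Gong and
Huang~\cite{CGH18} brought to this setting the trajectory fitting estimator (TFE)
of Kutoyants~\cite{Kut91,Kut04}. Their main results,
\cite[Theorems 3.3 and 3.6]{CGH18}, state that the TFE is strongly consistent and,
after a deterministic shift, asymptotically normal. We know of no proof of these
results other than the original one.

The difficulty in that proof lies in the means and variances of two quartic
functionals, $A_k$ and $Z_k$, of the $k$th mode. They are obtained from a chain of
differential equations for mixed moments of degree up to eight, solved with
Mathematica. The computation is printed for $Z_k$, in the case of zero initial
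data and white noise, where the variance already has eighteen terms. The central
limit theorem then takes separate estimates of the third and fourth moments of
$A_k$, through a lemma based on \cite[Theorem 2.1]{Lot09}.

We show that none of these moments has to be evaluated. One has
$Z_k=\int_0^T\xi_k^2\,dt$ and $A_k=\int_0^T\xi_kM_k\,dt$, where $\xi_k$ is the time
integral of the squared mode and $M_k$ is a martingale. By It\^o's formula, the
fluctuations of $\xi_k$ are small compared with its mean. Hence, to leading order,
$Z_k$ is deterministic and $A_k$ is \emph{linear} in $M_k$. All the upper bounds then
follow from H\"older's inequality, and the lower bound for $\Var(A_k)$ follows from
the covariance of $M_k$. This takes about a page, for arbitrary initial data and for
white or colored noise.

Several ingredients are borrowed. Trading a time integral of a diffusion for a
martingale is a classical device for ergodic diffusions (cf.~\cite{Kut04}); in the
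spectral setting, K\v{r}\'i\v{z} and \v{S}nup\'arkov\'a \cite[Lemma 5.2]{KS22} use
the corresponding identity to find the variance of the integrated square of a mode
driven by fractional noise. The formula $A_k=\int_0^T\xi_kM_k\,dt$ appears
in~\cite{CGH18}, where it is combined with the Burkholder--Davis--Gundy inequality,
but only to bound $\E(A_k^4)$ from above. The passage from moment bounds to limit
theorems is a shortened form of the one in~\cite{CGH18}. Our contribution is the
linearization that yields all the moment bounds at once. No result of these papers
is assumed.

Section~\ref{sec:setup} describes the model and the estimator.
Section~\ref{sec:main} states the moment bounds and deduces the two theorems.
Section~\ref{sec:examples} revisits the two examples of~\cite{CGH18} and corrects
the second one. The Appendix proves the moment bounds and states the three textbook
results that we use.

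\section{Setup of the problem and notation}\label{sec:setup}

We keep the model of~\cite{CGH18}. On a filtered probability space satisfying the
usual conditions, consider the equation
\begin{equation}\label{eq:spde}
du(t)+(\theta\cA_1+\cA_0)u(t)\,dt=\sigma\,dW(t),\qquad u(0)=u_0.
\end{equation}
Here $u_0$ is a non-random element of a separable Hilbert space $H$, the constant
$\sigma>0$ is known, and $\theta\in\Theta\subset(0,\infty)$ is the true value of the
unknown parameter. The standing assumptions are the following.\footnote{In
\cite{CGH18}, (ii) and (iii) are imposed uniformly on $\Theta$. We need them only at
the true parameter. As there, $\lambda_k^{-\gamma}$ is understood to be finite, and
equal to $1$ if $\gamma=0$.}
\begin{enumerate}[(i)]
\item There is an orthonormal basis $\{h_k\}_{k\ge1}$ of $H$ with
$\cA_0h_k=\rho_kh_k$ and $\cA_1h_k=\nu_kh_k$.
\item $\mu_k:=\theta\nu_k+\rho_k\to\infty$.
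\item $\nu_k\le c_0\mu_k$ for some constant $c_0$ and all large $k$.
\item $\nu_k\ge0$ and $\nu_k\to\infty$.
\item $W=\sum_k\lambda_k^{-\gamma}h_kw_k$, where $\gamma\ge0$,
$\lambda_k=\nu_k^{1/(2m)}$ with $m>0$, and the $w_k$ are independent standard
Brownian motions.
\end{enumerate}
Put $x_k:=(u_0,h_k)_H$ and $s_k:=\sigma\lambda_k^{-\gamma}>0$. Both sequences are
bounded. The Fourier modes $u_k$ of the solution are the independent
Ornstein--Uhlenbeck processes $du_k=-\mu_ku_k\,dt+s_k\,dw_k$, $u_k(0)=x_k$, that is,
\begin{equation}\label{eq:ou}
u_k(t)=x_ke^{-\mu_kt}+v_k(t),\qquad
v_k(t):=s_k\int_0^te^{-\mu_k(t-r)}\,dw_k(r).
\end{equation}

\subsection{The Trajectory Fitting Estimator}

Fix $T>0$, and for $t\in[0,T]$ let
\[
g_k(t):=x_k^2+s_k^2t,\qquad \xi_k(t):=\int_0^tu_k^2(r)\,dr,\qquad
M_k(t):=2s_k\int_0^tu_k(r)\,dw_k(r).
\]
Then $M_k$ is a square-integrable martingale with $\langle M_k\rangle=4s_k^2\xi_k$,
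and It\^o's formula reads
\begin{equation}\label{eq:ito}
u_k^2=g_k-2\mu_k\xi_k+M_k.
\end{equation}
For a trial value $\vartheta$, dropping the martingale gives the artificial
trajectory $V_k(t;\vartheta):=g_k(t)-2(\vartheta\nu_k+\rho_k)\xi_k(t)$. The TFE
minimizes $\sum_{k\le N}\int_0^T(V_k(t;\vartheta)-u_k^2(t))^2dt$, a quadratic
function of $\vartheta$. Thus\footnote{This is formula (2.10) of \cite{CGH18}, for
which the theorems there are proved. It is the minimizer over $\mathbb{R}$. If
$\theta$ is interior to $\Theta$, then under Theorem~\ref{thm:cons} it is almost
surely the minimizer over $\Theta$ for all large $N$.}
\begin{equation}\label{eq:tfe}
\widetilde\theta_N
=\frac{\sum_{k=1}^N\nu_k\int_0^T\xi_k\,(g_k-u_k^2-2\rho_k\xi_k)\,dt}
{2\sum_{k=1}^N\nu_k^2\int_0^T\xi_k^2\,dt}.
\end{equation}
The denominator is almost surely positive once $\nu_k\neq0$ for some $k\le N$.

\section{Main results}\label{sec:main}

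Substituting \eqref{eq:ito} into \eqref{eq:tfe}, we get
\begin{equation}\label{eq:error}
\widetilde\theta_N-\theta=-\frac{\sum_{k=1}^N\nu_kA_k}{2\sum_{k=1}^N\nu_k^2Z_k},
\qquad A_k:=\int_0^T\xi_kM_k\,dt,\qquad Z_k:=\int_0^T\xi_k^2\,dt.
\end{equation}
By \eqref{eq:ito}, $A_k=\frac12\xi_k^2(T)-\int_0^Tg_k\xi_k\,dt+2\mu_kZ_k$, so these
are the variables of \cite[(3.1)]{CGH18}. The pairs $(A_k,Z_k)$ are independent.
They have moments of all orders, since each $u_k$ is Gaussian with bounded mean and
variance on $[0,T]$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The letters $c,C$ denote
positive constants that do not depend on $k$, $N$ or $t$ and may change from line to
line, and $a\asymp b$ means $cb\le a\le Cb$. For $k$ so large that $\mu_k\ge1$, set
\begin{equation}\label{eq:scales}
q_k:=x_k^2+s_k^2,\qquad \eps_k:=s_k\sqrt{q_k/\mu_k},\qquad\text{so that}\qquad
q_k\le C,\quad \eps_k\le q_k/\sqrt{\mu_k}.
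\end{equation}
Both theorems rest on the next proposition, which is proved in the Appendix.

\begin{proposition}\label{prop:moments}
Under \emph{(i)--(v)}, for all large $k$,
\begin{align}
\E Z_k&\asymp\frac{q_k^2}{\mu_k^2}, &
\|Z_k-\E Z_k\|_2&\le C\,\frac{q_k\eps_k}{\mu_k^2},\label{eq:Z}\\
|\E A_k|&\le C\,\frac{\eps_k^2}{\mu_k}, &
\|A_k-\E A_k\|_2&\asymp\|A_k-\E A_k\|_4\asymp\frac{q_k\eps_k}{\mu_k}.\label{eq:A}
\end{align}
\end{proposition}

\begin{remark}\label{rem:exact}
A few more lines, also in the Appendix, give the leading terms as $k\to\infty$:
\begin{gather*}
\E Z_k\sim\frac1{4\mu_k^2}\int_0^Tg_k^2\,dt,\qquad
\E A_k\sim\frac{s_k^2}{\mu_k^2}\int_0^Tg_k\,dt,\\
\Var(A_k)\sim\mu_k^2\Var(Z_k)\sim
\frac{s_k^2}{\mu_k^3}\int_0^T\!\!\int_0^rg_k^2(t)g_k(r)\,dt\,dr,
\end{gather*}
where $\sim$ means that the ratio tends to $1$. Integrating these polynomials gives
the four formulas of \cite[Remark 3.2]{CGH18}. They are not needed for the two
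theorems.
\end{remark}

Introduce the sums
\begin{align*}
S_N&:=\sum_{k=1}^N\nu_k(A_k-\E A_k), & B_N^2&:=\sum_{k=1}^N\nu_k^2\Var(A_k),\\
U_N&:=\sum_{k=1}^N\nu_k^2(Z_k-\E Z_k), & D_N&:=\sum_{k=1}^N\nu_k^2\,\E Z_k,
\end{align*}
and the shift and scale used in~\cite{CGH18},
\[
a_N:=\frac{\sum_{k=1}^N\nu_k\,\E A_k}{2D_N},\qquad b_N:=\frac{B_N}{2D_N}.
\]
In this notation, \eqref{eq:error} becomes
\begin{equation}\label{eq:master}
\widetilde\theta_N-\theta+a_N=\frac{2a_NU_N-S_N}{2(D_N+U_N)}.
\end{equation}

\subsection{Consistency of the TFE}

\begin{theorem}[Consistency]\label{thm:cons}
Suppose that \emph{(i)--(v)} hold and that
\begin{equation}\label{eq:div1}
\sum_{k=1}^\infty\nu_k^2\,\E Z_k=\infty.
\end{equation}
Then $\widetilde\theta_N\to\theta$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:moments}, (iii) and \eqref{eq:scales}, for large $k$,
\begin{equation}\label{eq:compare}
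\Var(\nu_k^2Z_k)\le C\Var(\nu_kA_k),\qquad
\Var(\nu_kA_k)\le C\nu_k^2\,\E Z_k,\qquad |\E A_k|\le C\,\E Z_k.
\end{equation}
The terms $\nu_k^2\E Z_k/D_k^2\le1/D_{k-1}-1/D_k$ are summable. So the first two
bounds and the strong law of large numbers (Theorem~\ref{thm:slln}) give
\begin{equation}\label{eq:lln}
S_N/D_N\to0\quad\text{and}\quad U_N/D_N\to0\qquad\text{almost surely}.
\end{equation}
The third bound and (iv) give $\nu_k\E A_k=o(\nu_k^2\E Z_k)$. Since $D_N\to\infty$,
it follows that $a_N\to0$. Now apply \eqref{eq:master}.
\end{proof}

\subsection{Asymptotic Normality of the TFE}

\begin{theorem}[Asymptotic Normality]\label{thm:clt}
Suppose that \emph{(i)--(v)} and \eqref{eq:div1} hold and that
\begin{equation}\label{eq:div2}
\sum_{k=1}^\infty\nu_k^2\Var(A_k)=\infty.
\end{equation}
Then $(\widetilde\theta_N-\theta+a_N)/b_N\covdist\mathcal N(0,1)$ as $N\to\infty$.
\end{theorem}

\begin{proof}
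By \eqref{eq:master},
\begin{equation}\label{eq:slutsky}
\frac{\widetilde\theta_N-\theta+a_N}{b_N}
=\frac{D_N}{D_N+U_N}\left(2a_N\frac{U_N}{B_N}-\frac{S_N}{B_N}\right).
\end{equation}
The first factor tends to $1$ almost surely, by \eqref{eq:lln}. The first bound in
\eqref{eq:compare} gives $\E U_N^2\le C(1+B_N^2)$, where the $1$ accounts for
finitely many initial indices. As $B_N\to\infty$ and $a_N\to0$, we get
$a_NU_N/B_N\to0$ in $L^2(\Omega)$.

Finally, $\nu_kq_k\eps_k/\mu_k$ is bounded, so \eqref{eq:A} gives
$\nu_k^4\,\E(A_k-\E A_k)^4\le C\Var(\nu_kA_k)$ for large $k$. Hence
\[
\frac1{B_N^4}\sum_{k=1}^N\nu_k^4\,\E(A_k-\E A_k)^4\le\frac{C(1+B_N^2)}{B_N^4}\to0,
\]
and $S_N/B_N\covdist\mathcal N(0,1)$ by Theorem~\ref{thm:lyap}. Slutsky's theorem,
applied to \eqref{eq:slutsky}, finishes the proof.
\end{proof}

The hypotheses and the normalization can be expressed through the coefficients of
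the equation. This recovers \cite[Proposition 3.7 and Corollary 3.8]{CGH18}.

\begin{corollary}\label{cor:explicit}
Assume \emph{(i)--(v)} and put
\[
I_N:=\sum_{k\le N}\frac{\nu_k^2\lambda_k^{-4\gamma}}{\mu_k^2},\qquad
J_N:=\sum_{k\le N}\frac{\nu_k^2\lambda_k^{-8\gamma}}{\mu_k^3},\qquad
K_N:=\sum_{k\le N}\frac{\nu_k\lambda_k^{-4\gamma}}{\mu_k^2},
\]
omitting the finitely many terms with $\mu_k\le0$. Then \eqref{eq:div1} is
equivalent to $I_N\to\infty$, and \eqref{eq:div2} to $J_N\to\infty$. If both hold,
then
\[
a_N\sim\frac3T\,\frac{K_N}{I_N},\qquad
b_N\sim\sqrt{\frac{12}{5T}}\,\frac{\sqrt{J_N}}{I_N}.
\]
\end{corollary}

\begin{proof}
Expand the formulas of Remark~\ref{rem:exact} for $\nu_k^2\E Z_k$,
$\nu_k^2\Var(A_k)$ and $\nu_k\E A_k$ in powers of $x_k^2$. By (ii), (iii) and
$q_k\le C$, every term containing $x_k$ is $O(x_k^2)$, and so is summable because
$u_0\in H$. The remaining terms add up to $\sigma^4T^3I_N/12$, $\sigma^8T^5J_N/15$
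and $\sigma^4T^2K_N/2$, respectively. This proves the equivalences. Since
$J_N\le C(1+K_N)$ by (iii), all three sums diverge under \eqref{eq:div1} and
\eqref{eq:div2}. They are then asymptotic to $D_N$, $B_N^2$ and
$\sum_{k\le N}\nu_k\E A_k$, which gives the formulas.
\end{proof}

\section{Examples}\label{sec:examples}

Let $\Delta$ be the Dirichlet Laplacian on a smooth bounded domain
$G\subset\mathbb{R}^d$, and let $H=L^2(G)$. By Weyl's law (cf.~\cite{Shu01}), the
$k$th eigenvalue of $-\Delta$ is of exact order $k^{2/d}$. Both equations below are
taken from \cite[Section 4]{CGH18}.

\begin{example}
For the fractional heat equation, take $\cA_1=(-\Delta)^\beta$, $\cA_0=0$ and
$m=\beta>0$. The terms of $I_N$ and $J_N$ are of orders $k^{-4\gamma/d}$ and
$k^{-(2\beta+8\gamma)/d}$. So the TFE is strongly consistent if $4\gamma\le d$, and
asymptotically normal if $2\beta+8\gamma\le d$.
\end{example}

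\begin{example}
Now let $\cA_1$ be the identity, $\cA_0=-\Delta$, $\gamma=0$ and $\sigma=1$. Then
$\nu_k=s_k=1$ and $\mu_k\asymp k^{2/d}$, so (iv) fails. We used (iv) only to bound
$s_k$ and to show that $a_N\to0$. In particular, Proposition~\ref{prop:moments},
Remark~\ref{rem:exact} and \eqref{eq:compare} remain valid. Since $x_k\to0$,
\[
\E Z_k\sim\frac{T^3}{12\mu_k^2},\qquad \E A_k\sim\frac{T^2}{2\mu_k^2},\qquad
\Var(A_k)\sim\frac{T^5}{15\mu_k^3}.
\]
If $d\ge4$, then $D_N\to\infty$, so \eqref{eq:lln} holds and $a_N\to3/T$. By
\eqref{eq:master},
\[
\widetilde\theta_N\to\theta-3/T\qquad\text{almost surely}.
\]
Thus (iv) cannot be dropped from Theorem~\ref{thm:cons}, and the consistency
asserted in \cite[Example 4.2]{CGH18} holds for $\widetilde\theta_N+3/T$ rather than
for $\widetilde\theta_N$. The conclusion of Theorem~\ref{thm:clt} does hold for
$d\ge6$. Indeed, then $B_N\to\infty$, and $\Var(Z_k)=o(\Var(A_k))$ gives
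$U_N/B_N\to0$ in $L^2(\Omega)$, so in \eqref{eq:slutsky} it suffices that $a_N$ is
bounded.
\end{example}

\section{Appendix}

In both proofs below we drop the index $k$. All estimates are for large $k$ and
uniform in $t\in[0,T]$, and $o(\cdot)$ refers to $k\to\infty$. By
\eqref{eq:scales}, $\eps=o(q)$.

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Split $2\mu\xi$ into its mean $f$ and a centered remainder $R$. By \eqref{eq:ito},
\begin{equation}\label{eq:split}
2\mu\xi=f+R,\qquad f=g-\E u^2,\qquad R=M-(u^2-\E u^2).
\end{equation}

\smallskip\noindent
\textit{Step 1: $f$ has size $q$, while $M$ and $R$ have size at most $\eps$.}
In \eqref{eq:ou}, $v(t)$ is centered Gaussian with variance at most $s^2/\mu$. Hence
$\E u^2(T/2)\le x^2e^{-\mu T}+s^2/\mu=o(q)$. Since $f=2\mu\E\xi$ is nonnegative and
nondecreasing, and $g(T/2)\ge cq$, we obtain
\begin{equation}\label{eq:f}
0\le f\le g\le Cq\quad\text{on }[0,T],\qquad f\ge cq\quad\text{on }[T/2,T].
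\end{equation}
Every Gaussian variable $\eta$, centered or not, satisfies
$\|\eta\|_{16}\le C\|\eta\|_2$ with an absolute constant, and so
$\|\eta^2\|_8\le C\,\E\eta^2$. By Minkowski's inequality,
\[
\|\xi(T)\|_4\le\int_0^T\|u^2(t)\|_4\,dt\le C\,\E\xi(T)\le Cq/\mu .
\]
The Burkholder--Davis--Gundy inequality (Theorem~\ref{thm:bdg}) now gives
$\|M(t)\|_8\le Cs\|\xi(T)\|_4^{1/2}\le C\eps$. Also,
$u^2-\E u^2=2xe^{-\mu t}v+(v^2-\E v^2)$, so
\begin{equation}\label{eq:boundary}
\|u^2(t)-\E u^2(t)\|_8
\le C\Big(\frac{|x|s}{\sqrt\mu}\,e^{-\mu t}+\frac{s^2}{\mu}\Big)
\le C\eps\big(e^{-\mu t}+\mu^{-1/2}\big).
\end{equation}
Altogether,
\begin{equation}\label{eq:MR}
\|M(t)\|_8+\|R(t)\|_8\le C\eps.
\end{equation}

\smallskip\noindent
\textit{Step 2: linearization.}
Let $L:=\int_0^TfM\,dt$, so that $\E L=0$. Inserting $2\mu\xi=f+R$ in the
definitions of $Z$ and $A$ gives
\begin{equation}\label{eq:expand}
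4\mu^2Z=\int_0^Tf^2\,dt+\int_0^T(2f+R)R\,dt,\qquad 2\mu A=L+\int_0^TRM\,dt.
\end{equation}
By \eqref{eq:f}, \eqref{eq:MR} and the inequalities of Minkowski and H\"older,
\begin{equation}\label{eq:holder}
\Big\|4\mu^2Z-\int_0^Tf^2\,dt\Big\|_4\le Cq\eps,\qquad
\|2\mu A-L\|_4\le C\eps^2,\qquad \|L\|_4\le Cq\eps.
\end{equation}
As $\int_0^Tf^2\,dt\asymp q^2$ and $\eps=o(q)$, the first estimate proves
\eqref{eq:Z}. The second gives $|\E A|\le C\eps^2/\mu$, and then
\begin{equation}\label{eq:AL}
\|2\mu(A-\E A)-L\|_4\le C\eps^2=o(q\eps).
\end{equation}

\smallskip\noindent
\textit{Step 3: the variance of $L$.}
For $t\le r$, the martingale property gives
$\E(M(t)M(r))=\E M^2(t)=4s^2\,\E\xi(t)=2s^2f(t)/\mu$. Therefore, by \eqref{eq:f},
\begin{equation}\label{eq:L}
\E L^2=\frac{4s^2}{\mu}\int_0^T\!\!\int_0^rf^2(t)f(r)\,dt\,dr
\asymp\frac{s^2q^3}{\mu}=q^2\eps^2.
\end{equation}
Thus $cq\eps\le\|L\|_2\le\|L\|_4\le Cq\eps$. By \eqref{eq:AL} the same is true of
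$2\mu(A-\E A)$, and \eqref{eq:A} follows.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:exact}]
We have $\int_0^T|g-f|\,dt=\E\xi(T)=o(q)$. In view of \eqref{eq:f}, replacing $f$ by
$g$ in $\int_0^Tf\,dt$, in $\int_0^Tf^2\,dt$ or in \eqref{eq:L} changes the integral
by a factor $1+o(1)$. The formula for $\E Z$ now follows from \eqref{eq:holder}. By
\eqref{eq:split} and \eqref{eq:boundary}, $\int_0^T\|R(t)-M(t)\|_8\,dt=o(\eps)$. So
\eqref{eq:expand} and \eqref{eq:MR} give
\begin{gather*}
2\mu\,\E A=\int_0^T\E M^2\,dt+o(\eps^2)\sim\frac{2s^2}{\mu}\int_0^Tf\,dt,\\
\Big\|4\mu^2Z-\int_0^Tf^2\,dt-2L\Big\|_2=o(q\eps).
\end{gather*}
The first line yields the formula for $\E A$. The second line, \eqref{eq:AL} and
\eqref{eq:L} show that $4\mu^4\Var(Z)\sim\E L^2\sim4\mu^2\Var(A)$, and
\eqref{eq:L} supplies the value of $\E L^2$.
\end{proof}

Here are the three classical results used above, in the form in which we applied
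them.

\begin{theorem}[Burkholder--Davis--Gundy; {\cite[Section IV.4]{RY99}}]\label{thm:bdg}
There is an absolute constant $C$ such that every continuous local martingale $M$
with $M(0)=0$ satisfies $\E\sup_{t\le T}M^8(t)\le C\,\E\big(\langle M\rangle^4(T)\big)$.
\end{theorem}

\begin{theorem}[Kolmogorov's Strong Law; {\cite[Theorem IV.3.2]{Shi96}}]\label{thm:slln}
Let $\eta_k$ be independent, centered and square integrable, and let
$0\le D_k\uparrow\infty$. If $\sum_{k:\,D_k>0}\E\eta_k^2/D_k^2<\infty$, then
$D_N^{-1}\sum_{k\le N}\eta_k\to0$ almost surely.
\end{theorem}

\begin{theorem}[Lyapunov's Central Limit Theorem; {\cite[Section III.4]{Shi96}}]\label{thm:lyap}
Let $\eta_k$ be independent and centered, with finite fourth moments, and let
$B_N^2=\sum_{k\le N}\E\eta_k^2$. If $B_N^{-4}\sum_{k\le N}\E\eta_k^4\to0$, then
$B_N^{-1}\sum_{k\le N}\eta_k\covdist\mathcal N(0,1)$.
\end{theorem}

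{\small
\begin{thebibliography}{CGH18}

\bibitem[CGH18]{CGH18}
I.~Cialenco, R.~Gong, and Y.~Huang.
Trajectory fitting estimators for SPDEs driven by additive noise.
\emph{Stat. Inference Stoch. Process.}, 21:1--19, 2018. arXiv:1607.04912.
Statement and equation numbers refer to the arXiv version.

\bibitem[Cia18]{Cia18}
I.~Cialenco.
Statistical inference for SPDEs: an overview.
\emph{Stat. Inference Stoch. Process.}, 21:309--329, 2018. arXiv:1712.05445.

\bibitem[HR95]{HR95}
M.~Huebner and B.~L. Rozovskii.
On asymptotic properties of maximum likelihood estimators for parabolic stochastic
PDE's. \emph{Probab. Theory Related Fields}, 103:143--163, 1995.

\bibitem[K\v{S}22]{KS22}
P.~K\v{r}\'i\v{z} and J.~\v{S}nup\'arkov\'a.
Pathwise least-squares estimator for linear SPDEs with additive fractional noise.
arXiv:2203.05234, 2022.

\bibitem[Kut91]{Kut91}
Yu.~A. Kutoyants.
Minimum-distance parameter estimation for diffusion-type observations.
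\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 312:637--642, 1991.

\bibitem[Kut04]{Kut04}
Yu.~A. Kutoyants.
\emph{Statistical Inference for Ergodic Diffusion Processes}. Springer, 2004.

\bibitem[Lot09]{Lot09}
S.~V. Lototsky.
Statistical inference for stochastic parabolic equations: a spectral approach.
\emph{Publ. Mat.}, 53(1):3--45, 2009.

\bibitem[RY99]{RY99}
D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem[Shi96]{Shi96}
A.~N. Shiryaev.
\emph{Probability}. Springer, second edition, 1996.

\bibitem[Shu01]{Shu01}
M.~A. Shubin.
\emph{Pseudodifferential Operators and Spectral Theory}. Springer, second edition,
2001.

\end{thebibliography}}
\end{document}
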